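\documentclass[smallextended]{svjour3}

\usepackage{amsmath,amssymb,array}
\usepackage{cite}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Pcl}{\mathcal{P}}
\newtheorem{assumption}[theorem]{Assumption}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Inexact augmented Lagrangian methods with constant penalty: tight bounds over all deterministic inner solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight bounds over all deterministic inner solvers}
\institute{}

\maketitle

\begin{abstract}
We determine how much can be saved by reusing work across the subproblems of an inexact augmented Lagrangian method with constant penalty. The problems are smooth, convex and linearly constrained, of unrestricted dimension, with a bounded primal set and a bounded multiplier. The inner solver is any deterministic algorithm that meets the prescribed accuracies in function value. It has unlimited memory and pays only for projections onto the primal set. For the fast method of Patrascu, Necoara and Tran-Dinh with its prescribed accuracies, every such solver needs $\Omega(\epsilon^{-5/4})$ projections in the worst case to reach an $\epsilon$-optimal solution. Thus no warm start improves their estimate. For $K$ iterations of the classical method with small inner accuracy $\delta$, we prove that the least worst-case cost has order $\delta^{-1/2}\min\{K,(K/\delta)^{1/4}+K^{1/2}\}$, and we give its dependence on all problem constants. This yields an $\epsilon$-optimal solution in $\Ord(\epsilon^{-1})$ projections, against $\Ord(\epsilon^{-3/2})$ for separate solves. At these accuracies, and with the best inner solver for each, the classical method is therefore faster than the fast one.
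\end{abstract}

\section{Introduction}

An augmented Lagrangian (AL) method replaces a constrained convex problem by a sequence of subproblems over a simple set and solves each of them approximately \cite{Roc:76}. Its total complexity is usually estimated by adding up the worst-case costs of the subproblems \cite{LanMon:16,NedNec:14,PatNec:17,NecPat:19,Xu:21}. For a constant penalty, this sum is $\Ord(\epsilon^{-3/2})$ for the classical method. Patrascu, Necoara and Tran-Dinh \cite{PatNec:17} lowered it to $\Ord(\epsilon^{-5/4})$ with their Inexact Fast Augmented Lagrangian (IFAL) method, which accelerates the outer loop. They reach the order $\epsilon^{-1}$ by letting the penalty grow like $\epsilon^{-1}$.

There is a reason to doubt such sums. When the penalty is constant, all subproblems have the same feasible set, and their objectives differ only in a slowly changing affine term. Implementations exploit this through warm starts, and under strong convexity the gain can be proved, see e.g.\ \cite{ArjBru:20}. For merely convex problems the known lower bound is $\Omega(\epsilon^{-1})$ \cite{OuyXu:21}. It leaves open whether the exponents $5/4$ and $3/2$ belong to the methods or only to the way their cost is counted.

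In this paper we answer this question. We fix the outer method and its inner accuracies, and we ask for the least number of projections with which a deterministic algorithm can solve the whole sequence of subproblems. Such an algorithm may remember everything and may look ahead. It may even choose its errors so that later subproblems become easier.

\vspace{1ex}
\noindent\textbf{Our contributions.}
All results concern a constant penalty, deterministic inner solvers, and the worst case over problems of all dimensions satisfying Assumption \ref{ass}.
\begin{itemize}
\item[$(a)$] For IFAL with the inner accuracies of \cite{PatNec:17}, every inner solver needs $\Omega(\epsilon^{-5/4})$ projections. The bound matches the analysis of \cite{PatNec:17} and extends to a class of accelerated multiplier updates (Theorem \ref{th_fast} and Corollary \ref{cor_fast}).

\item[$(b)$] For the classical method we find the least cost of $K$ iterations with inner accuracy $\delta$, up to absolute constants, for all $K$ and all sufficiently small $\delta$ (Theorem \ref{th_classical}). Up to $K\approx\delta^{-1/3}$ the subproblems cost as much as unrelated ones. After that the total cost grows like $K^{1/4}$, and from $K\approx\delta^{-1}$ on it grows like $K^{1/2}$.

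\item[$(c)$] With $\delta=\epsilon$ and a suitable inner solver, the classical method reaches an $\epsilon$-optimal solution in $\Ord(\epsilon^{-1})$ projections (Corollary \ref{cor_classical}). This solver uses the problem constants and solves auxiliary problems with larger penalties. The same devices are allowed in $(a)$, so the ranking of the two methods is reversed.
\end{itemize}

\noindent\textbf{Paper organization.}
Section 2 describes the problems, the methods and the cost model. Section 3 proves a direct-sum bound, from which both lower bounds follow. Sections 4 and 5 treat the fast and the classical methods. Section 6 relates the results to earlier work.

\vspace{1ex}
\noindent\textbf{Notations.}
Vector norms are Euclidean and matrix norms are spectral. Inequalities between vectors hold entrywise. The projection onto a set $U$ is $\Pi_U$, and its normal cone at $u$ is $\mathcal{N}_U(u)$. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

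%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem formulation and preliminaries}

We study the problem
\begin{equation}\label{problem}
f^*=\min_{u\in U}\;\{f(u):\ r(u)=0\},\qquad r(u)=Gu+g.
\end{equation}
Its Lagrangian, augmented Lagrangian and dual functions are:
\begin{align*}
\Lag(u,x)&=f(u)+\langle x,r(u)\rangle, & d(x)&=\min_{u\in U}\Lag(u,x),\\
\Lag_\rho(u,x)&=\Lag(u,x)+\frac{\rho}{2}\norm{r(u)}^2, & d_\rho(x)&=\min_{u\in U}\Lag_\rho(u,x).
\end{align*}
Fix $L_f\ge0$ and $L_G,D,R>0$. The class $\Pcl=\Pcl(L_f,L_G,D,R)$ consists of the feasible problems \eqref{problem}, of any dimension, that satisfy the following conditions.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(i)$] The set $U$ is convex and compact, with diameter at most $D$.
\item[$(ii)$] There is a multiplier $x^*$ with $d(x^*)=f^*$ and $\norm{x^*}\le R$.
\item[$(iii)$] The function $f$ is convex with $L_f$-Lipschitz gradient, and $\norm{G}\le L_G$.
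\end{enumerate}
\end{assumption}

As in \cite{PatNec:17}, a point $u\in U$ is \textit{$\epsilon$-optimal} if $f(u)-f^*\le\epsilon$ and $\norm{r(u)}\le\epsilon$.

A \textit{multiplier method} is given by a penalty $\rho>0$, coefficients $h_{kl}\ge0$ for $0\le l<k$, and inner accuracies $\delta_k>0$. A \textit{run} of the method is any sequence $u^0,u^1,\ldots\in U$ such that, with $r^l=r(u^l)$,
\begin{equation}\label{run}
x^k=\rho\sum_{l<k}h_{kl}\,r^l
\qquad\text{and}\qquad
\Lag_\rho(u^k,x^k)-d_\rho(x^k)\le\delta_k .
\end{equation}
In particular $x^0=0$. The method returns a convex combination of the points $u^k$ computed so far.

The \textit{classical method} has $h_{kl}=1$, that is, $x^{k+1}=x^k+\rho r^k$. The IFAL method, with the parameters of \cite[Theorem 3]{PatNec:17} and the initialization of \cite[Remark 1]{PatNec:17}, also has the form \eqref{run}. Give the number $0$ to its initial subproblem and eliminate its auxiliary sequences. The multipliers at which it solves subproblems are then $x^0=0$, $x^1=\frac{\rho}{4}r^0$ and
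\begin{equation}\label{ifal}
x^k=\frac{k}{k+2}\left(x^{k-1}+\rho r^{k-1}\right)+\frac{\rho}{2(k+2)}\sum_{l<k}(l+1)r^l\qquad(k\ge2).
\end{equation}
Its accuracies are $\delta_0=\frac{\epsilon}{6}$ and $\delta_k=\frac{\epsilon}{2(k+2)}$ for $k\ge1$. It returns the average of the $u^l$ with weights proportional to $l+1$.

\begin{definition}\label{def_solver}
An \textit{inner solver} for $K$ iterations of a multiplier method is a deterministic algorithm that produces a run $u^0,\dots,u^{K-1}$ for every problem in $\Pcl$. It knows the method, $K$, the constants of the class, and all of $f$, $G$ and $g$. It learns about $U$ only by evaluating $\Pi_U$ at points of its choice. Its \textit{cost} is the number of these evaluations.
\end{definition}

Gradients, linear algebra and memory are free in this model. Our lower bounds therefore apply to warm starts, stored bundles, preconditioners and any other deterministic way of reusing work.

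For the upper bound we use a known result on finding small subgradients. It follows from \cite{LeePar:21} (FISTA followed by FISTA-G); see also \cite[Theorem 2.4]{SujGha:26}.

\begin{lemma}[\cite{LeePar:21,SujGha:26}]\label{lem_cited}
Let $F$ be convex with $L$-Lipschitz gradient, let $U$ satisfy Assumption \ref{ass}$(i)$, and let $\nu>0$. With $\Ord(1+\sqrt{LD/\nu})$ gradient evaluations and projections, a deterministic method finds $u\in U$ such that $\nabla F(u)+\mathcal{N}_U(u)$ contains a vector of norm at most $\nu$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{A direct-sum bound for sequences of subproblems}

Our hard problems have two parts. The first is an explicit problem on which every run must pass through many disjoint caps of the primal set. The second attaches a hidden chain of variables to each cap. The chains do not change the optimal values of the subproblems, and one projection advances at most one chain by one link.

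\begin{definition}
A \textit{skeleton} is a problem $\min_{y\in Y}\{f_0(y):r_0(y)=0\}$ in the class $\Pcl(0,L_G,D/2,R)$, together with affine functions $\phi_1,\dots,\phi_M$. At every $y\in Y$, all values $\phi_i(y)$ must be at most $1$, and at most one of them may be positive. A run $(y^k)$ on the skeleton makes an \textit{$(m,\delta)$-visit} to $i$ if there are $m$ iterations $k$ with $\phi_i(y^k)\ge\frac12$ and $\delta_k\le\delta$.
\end{definition}

\begin{theorem}\label{th_sum}
Consider a multiplier method and an integer $m\ge1$. If $m>1$, assume that all $h_{kl}\ge1$. Suppose that on some skeleton every run of length $K$ makes $(m,\delta)$-visits to at least $M'$ indices. Then for every inner solver for $K$ iterations there is a problem in $\Pcl$ on which its cost is at least
\begin{equation*}
\frac{M'D}{23}\sqrt{\frac{L_f+m\rho L_G^2}{\delta}}.
\end{equation*}
On this problem $r(u^k)$ has $r_0(y^k)$ as its first block, where $(y^k)$ is a run on the skeleton.
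\end{theorem}

\begin{proof}
Set
\begin{equation*}
\beta=\sqrt{\frac{2\delta}{L_f+m\rho L_G^2}},\qquad
N=\max\left\{1,\left\lfloor\frac{D}{8\beta}\right\rfloor\right\},\qquad
\omega=\frac{D}{4\sqrt N}.
\end{equation*}
Since $N\ge D/(16\beta)$ and $16\sqrt2<23$, it suffices to force $M'N$ projections.

\textit{Step 1: the chains.}
Let $w=(w_1,\dots,w_M)$, where each block $w_i$ consists of $N$ pairs $w_{ij}=(a_{ij},b_{ij})\in\rset^2$. We collect the entries into vectors $a,b\in\rset^{MN}$. For $t=1,\dots,N+1$, let $z_t$ be the block whose $j$th pair is
\begin{equation*}
(2\omega,0)\ \text{ if } j<t,\qquad(\omega,\omega)\ \text{ if } j=t,\qquad(0,0)\ \text{ if } j>t.
\end{equation*}
Let $V$ be the set of all $(y,w)$ such that $y\in Y$, $\norm{w}\le D/2$, and for each $i$ there is a vector $\mu\in\rset_+^{N+1}$ with
\begin{equation}\label{witness}
\sum_t\mu_t\ge\phi_i(y)\qquad\text{and}\qquad w_i\ge\sum_t\mu_tz_t .
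\end{equation}
The last condition describes a projection of a polyhedron, so $V$ is convex and compact. On $V$ we have $w\ge0$. Hence the squared diameter of $V$ is at most $D^2/4+D^2/2<D^2$. We need three properties of this set.

\smallskip
(P1) \textit{For each $y\in Y$ there is a point $(y,w)\in V$ with $b=0$.}

Take $w_i=z_{N+1}$ if $\phi_i(y)>0$, and $w_i=0$ otherwise. At most one block is nonzero, and $\norm{z_{N+1}}=D/2$.

\smallskip
(P2) \textit{If $(y,w)\in V$, $\phi_i(y)\ge\frac12$ and $w_{iN}=0$, then $\norm{b}>\beta$.}

Here \eqref{witness} forces $\mu_N=\mu_{N+1}=0$. Thus $N\ge2$ and $\sum_{j<N}b_{ij}\ge\omega/2$. It follows that $\norm{b}>\omega/(2\sqrt N)=D/(8N)\ge\beta$.

\smallskip
(P3) \textit{Given $j_1,\dots,j_M\in\{0,\dots,N\}$, call the position $(i,j)$ new if $j>j_i$, and old otherwise. If $q$ vanishes at all new positions, then $\Pi_V(q)$ is nonzero in at most one new position, and that position has the form $(i,j_i+1)$.}

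Let $(y,w)=\Pi_V(q)$. We define $w'$ by changing only the new positions of $w$. In each block with $\phi_i(y)\le0$ we set them to zero, so that \eqref{witness} holds with $\mu=0$. At most one block has $\phi_i(y)>0$. If it has new positions, take $\mu$ from \eqref{witness} and let $\bar\mu=\sum_{t>j_i}\mu_t$. Put $w'_{i,j_i+1}=(\bar\mu\omega,\bar\mu\omega)$ and set the later pairs to zero. All $z_t$ with $t>j_i$ agree in the old positions. So \eqref{witness} holds for $w'_i$ once the whole mass $\bar\mu$ is moved to $t=j_i+1$.

The two entries of $w_{i,j_i+1}$ have sum at least $2\bar\mu\omega$, so $\norm{w'_{i,j_i+1}}\le\norm{w_{i,j_i+1}}$. Therefore $(y,w')$ lies in $V$ and is no farther from $q$ than $(y,w)$. The projection is unique, so $w=w'$. This proves (P3).

\smallskip
\textit{Step 2: the problems and their runs.}
Let $p=2MN+K$. For matrices $A,B\in\rset^{p\times MN}$, each with orthonormal columns, define
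\begin{gather*}
U=\{(y,Aa,Bb):(y,w)\in V\},\\
f(y,a',b')=f_0(y)+\frac{L_f}{2}\norm{b'}^2,\qquad r(y,a',b')=(r_0(y),L_Gb').
\end{gather*}
By (P1), this problem has the same optimal value as the skeleton. If $x_0^*$ is a multiplier of the skeleton, then $(x_0^*,0)$ is a multiplier here. So the problem belongs to $\Pcl$. Note that $f$, $G$ and $g$ do not depend on $A$ and $B$.

Let $u^k=(y^k,Aa^k,Bb^k)$ be a run, and let $x_0^k$ be the first block of $x^k$. Write $\Lag^0_\rho$ for the augmented Lagrangian of the skeleton. For $u=(y,Aa,Bb)\in U$ we have
\begin{equation*}
\Lag_\rho(u,x^k)=\Lag^0_\rho(y,x_0^k)+Q_k(b),
\end{equation*}
where
\begin{equation*}
Q_k(b)=\frac{L_f+\rho L_G^2}{2}\norm{b}^2+\rho L_G^2\sum_{l<k}h_{kl}\langle b^l,b\rangle .
\end{equation*}
Every term of $Q_k(b)$ is nonnegative, because $b,b^l\ge0$. By (P1), $d_\rho(x^k)$ thus equals the minimum of $\Lag^0_\rho(\cdot,x_0^k)$ on $Y$. Hence $(y^k)$ is a run on the skeleton and $Q_k(b^k)\le\delta_k$.

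Suppose that this run makes an $(m,\delta)$-visit to $i$, and let $J$ be the corresponding set of $m$ iterations. We add the inequalities $Q_k(b^k)\le\delta$ over $k\in J$ and discard the terms with $l\notin J$. This gives
\begin{equation*}
\frac{L_f}{2}\sum_{k\in J}\norm{b^k}^2+\frac{\rho L_G^2}{2}\Big\lVert\sum_{k\in J}b^k\Big\rVert^2\le m\delta .
\end{equation*}
So the mean $(\bar y,\bar w)\in V$ of these $m$ points has $\norm{\bar b}\le\beta$ and $\phi_i(\bar y)\ge\frac12$. By (P2),
\begin{equation}\label{lastlink}
w^k_{iN}\ne0\quad\text{for some }k\in J.
\end{equation}

\textit{Step 3: the choice of $A$ and $B$.}
We use a resisting oracle \cite{NemYud:83}. It keeps counters $j_i$, initially zero, and has fixed exactly those columns of $A$ and $B$ that belong to old positions. Whenever a column of $A$ is fixed, it is chosen as a unit vector orthogonal to the earlier columns of $A$ and to the second components of all queries made so far. Columns of $B$ are chosen in the same way, using the third components.

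For a query $(q_y,q_a,q_b)$, the projection onto $U$ is $(y,Aa,Bb)$, where
\begin{equation*}
(y,w)=\Pi_V(q_y,A^Tq_a,B^Tq_b).
\end{equation*}
By the rule above, the argument of $\Pi_V$ vanishes at all new positions, however the remaining columns are later chosen. So it is already determined. By (P3), the answer involves at most one new position $(i,j_i+1)$. If there is one, we fix its two columns and increase $j_i$ by one. Then we answer the query.

We stop when the solver has finished or has used $MN$ projections. We then fix the remaining columns by the same rule, making them orthogonal also to the corresponding components of all outputs so far. The dimension $p$ leaves room for all these choices, and all answers are correct for the resulting problem.

If $MN$ projections were used, we are done. Otherwise every output vanishes at the positions that were still new at the end. Then \eqref{lastlink} shows that $j_i=N$ for at least $M'$ indices. Each projection increased $\sum_ij_i$ by at most one, so the cost is at least $M'N$.
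\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Inexact fast augmented Lagrangian methods}

Let $H_k=\sum_{l<k}h_{kl}$. If all residuals were equal to $r$, then $x^k$ would be $\rho H_kr$. Acceleration makes $H_k$ grow quadratically. For $\kappa\ge1$, we call a multiplier method \textit{$\kappa$-fast} if
\begin{equation}\label{fast}
\frac{k}{\kappa}\le H_k-H_{k-1}\le\kappa k
\quad\text{and}\quad
h_{kl}\le\kappa\,\frac{(l+1)(k-l)}{k}\qquad(0\le l<k).
\end{equation}

\begin{lemma}\label{lem_ifal}
The IFAL method is an $8$-fast multiplier method.
\end{lemma}

\begin{proof}
Let $\pi_{kl}=\frac{(l+1)(l+2)}{(k+1)(k+2)}$. Induction in \eqref{ifal} gives $h_{k0}=\frac14$ and, for $k\ge1$,
\begin{gather*}
h_{kl}=\pi_{kl}+(1-\pi_{kl})\frac{l+1}{4}\quad(1\le l<k),\\
H_k=\frac{k(k+7)}{16}-\frac{3}{2(k+1)(k+2)} .
\end{gather*}
The bound on $h_{kl}$ follows from $\pi_{kl}\le\frac{l+1}{k}$ and $0\le1-\pi_{kl}\le\frac{2(k-l)}{k}$. The increment $H_k-H_{k-1}$ equals $\frac14$ for $k=1$ and $\frac{k+3}{8}+\frac{3}{k(k+1)(k+2)}$ for $k\ge2$. So it lies in $[k/8,k]$.
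\qed
\end{proof}

The same computation covers Nesterov's scheme \cite{Nes:05} applied to $d_\rho$. There $h_{kl}=\pi_{kl}+(1-\pi_{kl})\frac{l+1}{2}$ and $H_k=\frac{k(3k+13)}{24}$.

In the next proof each coordinate of the multiplier moves toward its own kink of the dual function, and coordinate $i$ is timed to arrive at iteration $i$. The inner solver can delay some arrivals through its errors, but only a small fraction of them.

\begin{theorem}\label{th_fast}
Consider a $\kappa$-fast method. Let $\Delta>0$, and let $n$ be an integer with
\begin{equation}\label{range}
\max\left\{6\kappa,\frac{R}{\rho L_GD}\right\}\le n\le\frac{R}{1250\,\kappa^{5/2}\sqrt{\rho\Delta}} .
\end{equation}
Assume that $\delta_k\le\frac{\Delta}{k+1}$ for $k\le2n$. Then for every inner solver for $2n+1$ iterations there is a problem in $\Pcl$ on which its cost is at least
\begin{equation*}
\frac{D\,n^{3/2}}{46}\sqrt{\frac{L_f+\rho L_G^2}{\Delta}},
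\end{equation*}
while every convex combination $u$ of $u^0,\dots,u^{2n}$ has $\norm{r(u)}\ge\frac{R}{22\kappa\rho n^2}$.
\end{theorem}

\begin{proof}
Let $I=\{n+1,\dots,4n\}$ and
\begin{equation*}
\alpha=\frac{6\kappa}{n}\le1,\qquad
\gamma=\frac{R}{110\kappa^2\rho n^{3/2}},\qquad
c_i=\alpha(H_i+1)-2\quad(i\in I).
\end{equation*}
The set $Y$ consists of the points $y=\gamma\lambda/L_G$ with $\lambda\in[0,1]^I$. Define
\begin{gather*}
f_0(y)=\rho\gamma^2\sum_{i\in I}c_i\lambda_i,\qquad r_0(y)=\big(\gamma(\alpha-\lambda_i)\big)_{i\in I},\\
\phi_i(y)=2\lambda_i-1-2\sum_{j>i}\lambda_j\qquad(n<i\le2n).
\end{gather*}

We first check that this is a skeleton. The point with all $\lambda_i=\alpha$ is feasible, and the constraint matrix has norm $L_G$. The diameter of $Y$ is $\gamma\sqrt{3n}/L_G\le D/2$, by \eqref{range}. The choice $x_i^*=\rho\gamma c_i$ makes the Lagrangian constant, so it is a multiplier. From $H_{4n}\le10\kappa n^2$ we get $|c_i|\le63\kappa^2n$. Hence $\norm{x^*}\le63\sqrt3\,\kappa^2\rho\gamma n^{3/2}\le R$. Finally, $\phi_i\le1$, and $\phi_i(y)>0$ requires $\lambda_i>\frac12$ and $\lambda_j<\frac12$ for all $j>i$. This holds for at most one $i$.

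Now take any run $\lambda^0,\dots,\lambda^{2n}$. Up to an additive constant, the $k$th subproblem has the separable objective $\rho\gamma^2\sum_i(\frac12\lambda_i^2-p_i^k\lambda_i)$, where
\begin{equation}\label{pik}
p_i^k=\frac{x_i^k}{\rho\gamma}+\alpha-c_i=2-\alpha(H_i-H_k)-\sum_{l<k}h_{kl}\lambda_i^l .
\end{equation}
Put $\theta=\Delta/(n\rho\gamma^2)$. The upper bound in \eqref{range} gives $\theta\le\frac{1}{128\kappa}$. After division by $\rho\gamma^2$, the errors of all coordinates in the $k$th subproblem add up to at most $\theta n/(k+1)$.

For $i\in I$ with $i>k$, condition \eqref{fast} gives $H_i-H_k\ge(i-k)n/(2\kappa)$. Thus $p_i^k\le2-3(i-k)\le-(i-k)$. The optimal value of this coordinate is then $0$, and its error is at least $(i-k)\lambda_i^k$. Therefore
\begin{equation}\label{early}
\sum_{i\in I,\ i>k}(i-k)\lambda_i^k\le\frac{\theta n}{k+1}\qquad(0\le k\le2n).
\end{equation}
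Let $E_i=\sum_{l<i}h_{il}\lambda_i^l$. From \eqref{fast} and \eqref{early} we obtain
\begin{equation*}
\sum_{i=n+1}^{2n}E_i\le\sum_{l<2n}\frac{\kappa(l+1)}{n}\sum_{i\in I,\ i>l}(i-l)\lambda_i^l\le2n\kappa\theta\le\frac{n}{64}.
\end{equation*}
So at least $n/2$ indices $i\in\{n+1,\dots,2n\}$ have $E_i\le1$.

For such an index, \eqref{pik} gives $p_i^i\ge1$. The error of coordinate $i$ at iteration $i$ is then at least $\frac12(1-\lambda_i^i)^2$, and so $1-\lambda_i^i\le\sqrt{2\theta}\le\frac18$. Also $\sum_{j>i}\lambda_j^i\le\theta\le\frac18$, by \eqref{early}. Hence $\phi_i(y^i)\ge\frac12$. We have shown that every run makes $(1,\Delta/n)$-visits to at least $n/2$ indices. Theorem \ref{th_sum} now gives the bound on the cost.

Finally, \eqref{early} implies $\sum_{i>3n}\lambda_i^k\le\theta\le1$ for all $k\le2n$. So the last $n$ entries of $r_0(y^k)$ have sum at least $\gamma(6\kappa-1)\ge5\kappa\gamma$. This property is preserved by convex combinations. Their residuals therefore have norm at least $5\kappa\gamma/\sqrt n=R/(22\kappa\rho n^2)$.
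\qed
\end{proof}

\begin{corollary}\label{cor_fast}
Fix $\kappa$, $\rho$ and the class $\Pcl$, with $R\ge1$. Let $\epsilon$ be sufficiently small, and consider a $\kappa$-fast method with $\delta_k\le\frac{\epsilon}{k+1}$, for example IFAL. With any inner solver, on some problem in $\Pcl$ the method performs at least
\begin{equation}\label{fivefour}
c_\kappa\,D\sqrt{L_f+\rho L_G^2}\,\left(\frac{R}{\rho}\right)^{3/4}\frac{1}{\epsilon^{5/4}}
\end{equation}
projections before it can return an $\epsilon$-optimal point. Here $c_\kappa>0$ depends only on $\kappa$.
\end{corollary}

\begin{proof}
Take $\Delta=\epsilon$ and $n=\big\lfloor\sqrt{R/(\rho\epsilon)}/(1250\kappa^{5/2})\big\rfloor$. For small $\epsilon$, condition \eqref{range} holds and $R/(22\kappa\rho n^2)>\epsilon$. On the problem given by Theorem \ref{th_fast}, the method must therefore solve the first $2n+1$ subproblems. Their cost is at least \eqref{fivefour}.
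\qed
\end{proof}

\begin{remark}
For $R\ge1$ and small $\epsilon$, the analysis in \cite[Theorem 3]{PatNec:17} uses $K=\Ord(\sqrt{R/(\rho\epsilon)})$ outer iterations and $\Ord\big(DK^{3/2}\sqrt{(L_f+\rho L_G^2)/\epsilon}\big)$ projections. This has the order \eqref{fivefour} in all parameters. (The closed form in the arXiv version of \cite{PatNec:17} carries the first power of the constant denoted there by $\gamma$. The summation in its proof gives the power $3/2$.)
\end{remark}

\begin{remark}
Theorem \ref{th_fast} also applies to a constant accuracy $\delta$, by taking $\Delta=3n\delta$. For fixed problem constants and small $\epsilon$ and $\delta$, it gives the bound $\Omega(\delta^{-1/2}\min\{\epsilon^{-1/2},\delta^{-1/3}\})$. So a $\kappa$-fast method can have cost $\Ord(\epsilon^{-1})$ only if $\delta=\Omega(\epsilon^{6/5})$. The usual convergence guarantee \cite{DevGli:14} asks for $\delta=\Ord(\epsilon^{3/2})$.
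\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Inexact classical augmented Lagrangian method}

In this section $h_{kl}=1$ and $\delta_k=\delta$. Let $T(K,\delta)$ be the least worst-case cost over $\Pcl$ of an inner solver for $K$ iterations.

\begin{theorem}\label{th_classical}
Let $S=R^2/(\rho\delta)$. Assume that $S\ge1$ and $\delta S^{1/3}\le\rho L_G^2D^2$; both hold for all sufficiently small $\delta$. Then for every $K\ge1$,
\begin{equation*}
T(K,\delta)\asymp D\sqrt{\frac{L_f}{\delta}}\,\min\big\{K,S^{1/3}\big\}
+DL_G\sqrt{\frac{\rho}{\delta}}\,\min\big\{K,(KS)^{1/4}+K^{1/2}\big\}.
\end{equation*}
The upper bound is attained by a solver that also uses only this order of evaluations of $f$ and $\nabla f$ and of products with $G$ and $G^T$.
\end{theorem}

The assumptions of the theorem remain in force in the next two subsections.

\subsection{The lower bound}

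Let $Q=\max\{1,\min\{K,\sqrt{S/K}\}\}$. We show that, for an absolute constant $c>0$,
\begin{equation}\label{lowQ}
T(K,\delta)\ge\frac{cD}{\sqrt\delta}\left(Q\sqrt{L_f}+L_G\sqrt{\rho KQ}\right).
\end{equation}
This suffices. The second term of the theorem follows from
\begin{equation*}
\sqrt{KQ}=\min\big\{K,\max\{K^{1/2},(KS)^{1/4}\}\big\}.
\end{equation*}
For the first term, note that $T$ is nondecreasing in $K$. Apply \eqref{lowQ} with $K'=\min\{K,\lfloor S^{1/3}\rfloor\}$ in place of $K$; then $Q=K'$.

If $Q<100$, take the skeleton $Y=\{0\}$, $f_0=0$, $r_0=0$, $\phi_1=1$. Theorem \ref{th_sum} with $M'=1$ and $m=K$ gives \eqref{lowQ}.

If $Q\ge100$, set
\begin{equation*}
M=\left\lfloor\frac{Q}{100}\right\rfloor,\qquad
\zeta=\frac{1}{8M},\qquad
R_0=32M\sqrt{\rho\delta K}\le R,\qquad
\gamma=\frac{R_0}{\rho K}.
\end{equation*}
Let $Y$ consist of the points $y=\frac{\gamma}{L_G}(v,t)$ with $v\ge0$ and $v^2\le t\le1$. With $c_i=\frac23+(2i-1)\zeta$ for $i=1,\dots,M$, define
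\begin{equation*}
f_0(y)=R_0\gamma\Big(\frac t2-v\Big),\quad
r_0(y)=\gamma v,\quad
\phi_i(y)=1-\frac{(t-v^2)+(v-c_i)^2}{\zeta^2}.
\end{equation*}
The terms $v^2$ cancel, so $\phi_i$ is affine. It is at most $1$, and it is positive only if $|v-c_i|<\zeta$. This holds for at most one $i$. The point $y=0$ is optimal, with multiplier $R_0$, and the constraint matrix has norm $L_G$. Since $10^4M^2/K\le\min\{K,S/K^2\}\le S^{1/3}$, the squared diameter of $Y$ is at most
\begin{equation*}
\frac{2\gamma^2}{L_G^2}=\frac{2048M^2\delta}{\rho KL_G^2}\le\frac{D^2}{4}.
\end{equation*}
So we have a skeleton.

Take any run $(v_k,t_k)$ of length $K$. Up to an additive constant, the $k$th subproblem has the objective
\begin{equation*}
\frac{R_0\gamma}{2}\left[(t-v^2)+\frac{K+1}{K}(v-\bar v_k)^2\right],
\qquad
\bar v_k=\frac{K}{K+1}\Big(1-\frac{x^k}{R_0}\Big).
\end{equation*}
Here $\bar v_0=\frac{K}{K+1}>\frac{11}{12}$ and $\bar v_{k+1}=\bar v_k-\frac{v_k}{K+1}$. So $\bar v_k$ is nonincreasing, moves by at most $\frac1{K+1}$ per iteration, and stays in $[0,1]$. The minimizer is thus $(\bar v_k,\bar v_k^2)$, and \eqref{run} gives
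\begin{equation}\label{pinned}
(t_k-v_k^2)+(v_k-\bar v_k)^2\le\frac{2\delta}{R_0\gamma}=\frac{\zeta^2}{8}.
\end{equation}
We have $\bar v_{K-1}<\frac23$. Otherwise \eqref{pinned} would give $v_k\ge\frac12$ for all $k<K$, and then $\bar v_{K-1}\le\frac12$.

The sequence $\bar v_k$ therefore crosses each interval $[c_i-\zeta/4,c_i+\zeta/4]\subset[\frac23,\frac{11}{12}]$. By the bound on its steps, at least $m=\lfloor K/(16M)\rfloor\ge K/(32M)$ of its terms lie in each of them. For such a term, \eqref{pinned} gives
\begin{equation*}
(t_k-v_k^2)+(v_k-c_i)^2\le2\cdot\frac{\zeta^2}{8}+2\cdot\frac{\zeta^2}{16}<\frac{\zeta^2}{2}.
\end{equation*}
So every run makes $(m,\delta)$-visits to all $M\ge Q/200$ indices. Theorem \ref{th_sum} yields \eqref{lowQ}.
\qed

\subsection{An optimal inner solver}

Let $e(u,x)=\Lag(u,x)-d(x)$, which is convex in $x$. For $u,u'\in U$ and $r=r(u)$ we have $\Lag_\rho(u',x)\ge\Lag(u',x+\rho r)-\frac\rho2\norm{r}^2$, with equality at $u'=u$. Therefore
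\begin{equation}\label{suff}
\Lag_\rho(u^k,x^k)-d_\rho(x^k)\le e(u^k,x^{k+1}).
\end{equation}
If the same point $u$ is returned several times in a row, the multipliers move along a segment. By \eqref{suff} and convexity, it is enough to control $e(u,\cdot)$ at the two ends of this segment. Our solver looks for long segments of this kind, in the spirit of $\varepsilon$-subgradient descent \cite{BerMit:73}.

Put $\eta=\delta/144$. For $\sigma\ge\rho$, let $\mathcal{S}(x,\sigma)$ be the point given by Lemma \ref{lem_cited} for $F=\Lag_\sigma(\cdot,x)$ and $\nu=\eta/D$. The gradient of $F$ at $u$ equals that of $\Lag(\cdot,x+\sigma r(u))$. By convexity, $u=\mathcal{S}(x,\sigma)$ thus satisfies
\begin{equation}\label{sub}
e(u,x+\sigma r(u))\le\eta .
\end{equation}
Since $\delta\le\rho L_G^2D^2$, one call costs $\Ord\big(D\sqrt{(L_f+\sigma L_G^2)/\delta}\big)$.

\begin{center}
\framebox{
\parbox{11.3cm}{
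\noindent\textbf{BLOCK($K,\delta$) Inner Solver}
\begin{itemize}
\item[]\textbf{Initialization:} Output $u^0=\mathcal{S}(0,\rho)$. Set $\ell=\Lag(u^0,x^1)-11\eta$, $k=1$ and $K_1=\min\{K,\lceil S\rceil\}$.
\item[]\textbf{Blocks:} While $k<K_1$, do:
\begin{enumerate}
\item For $j=0,1,\dots$ compute
\[
\sigma_j=2^{j/2}\rho,\quad v_j=\mathcal{S}(x^k,\sigma_j),\quad\Gamma_j=\Lag(v_j,x^k)-\ell,
\]
until $\Gamma_j\ge20\eta$ or $\sigma_j\ge\rho(K_1-k)$.
\item Distinguish three cases.
\begin{itemize}
\item[(a)] $\Gamma_j<20\eta$: set $u=v_j$ and $m=K_1-k$.
\item[(b)] $\Gamma_j\ge20\eta$ and $j=0$: set $u=v_0$ and $m=1$, and increase $\ell$ by $\Gamma_0-11\eta+\rho\norm{r(u)}^2$.
\item[(c)] $\Gamma_j\ge20\eta$ and $j\ge1$: choose $\tau\in[0,1]$ with $\tau\Gamma_{j-1}+(1-\tau)\Gamma_j=20\eta$. Set $u=\tau v_{j-1}+(1-\tau)v_j$ and $m=2^{\lfloor(j-1)/2\rfloor}$, and increase $\ell$ by $9\eta+m\rho\norm{r(u)}^2$.
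\end{itemize}
\item Output $u^k=\dots=u^{k+m-1}=u$ and increase $k$ by $m$.
\end{enumerate}
\item[]\textbf{Tail:} If $K>K_1$, output $\mathcal{S}(x^{K_1},\rho(K-K_1))$ at all remaining iterations.
\end{itemize}
}}
\end{center}

We call the blocks of types (b) and (c) \textit{regular}. A block of type (a) ends the loop. In case (c) we have $m\rho\le\sigma_{j-1}<\rho(K_1-k)$, so no block goes past $K_1$.

\begin{lemma}\label{lem_block}
After the initialization and after each regular block,
\begin{equation}\label{inv}
\ell\le d(x^k)\le\Lag(u^{k-1},x^k)\le\ell+11\eta .
\end{equation}
A regular block of length $m$ that starts at $k$ increases $\ell$ by at least $m\rho\norm{r^k}^2$, and it satisfies
\begin{equation}\label{decrease}
\rho\norm{r^k}^2\le\rho\norm{r^{k-1}}^2-\frac{3\eta}{m}.
\end{equation}
Moreover, $e(u^l,x^{l+1})\le20\eta$ for all $l<K_1$.
\end{lemma}

\begin{proof}
The claims about the initialization follow from \eqref{sub}. The claim about the increase of $\ell$ is immediate from Step 2. Assume \eqref{inv} at the start of a block. Write $x=x^k$ and $s_i=r(v_i)$, and let $\ell$ denote the value before the update. Then $\Gamma_i\ge0$. From \eqref{sub} and \eqref{inv} we get
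\begin{equation}\label{twosided}
\ell+\Gamma_i+\sigma_i\norm{s_i}^2-\eta\le d(x+\sigma_is_i)\le\ell+11\eta+\sigma_i\langle r^{k-1},s_i\rangle ,
\end{equation}
where the upper bound comes from evaluating the Lagrangian at $u^{k-1}$. Since $2\langle r^{k-1}-s_i,s_i\rangle\le\norm{r^{k-1}}^2-\norm{s_i}^2$, this implies
\begin{equation}\label{trial}
\norm{r^{k-1}}^2-\norm{s_i}^2\ge\frac{2(\Gamma_i-12\eta)}{\sigma_i}.
\end{equation}

In case (a), $e(u,x)\le\Gamma_j<20\eta$ and $e(u,x+\sigma_js_j)\le\eta$. All multipliers of the block lie between these two points, so the bound on $e$ follows.

In case (b), the new value of $\ell$ is $\Lag(u,x^{k+1})-11\eta$. So \eqref{sub} gives \eqref{inv} and the bound on $e$, while \eqref{trial} gives \eqref{decrease}.

In case (c), let $\sigma=m\rho$. Then $\frac12\le\sigma/\sigma_i\le1$ for $i\in\{j-1,j\}$. Concavity of $d$, the bound $d(x)\ge\ell$ and the left side of \eqref{twosided} give
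\begin{equation*}
d(x+\sigma s_i)\ge\ell+\frac{\Gamma_i}{2}-\eta+\sigma\norm{s_i}^2\qquad(i=j-1,j).
\end{equation*}
We average these two inequalities with weights $\tau$ and $1-\tau$. By concavity of $d$ and convexity of $\norm{\cdot}^2$,
\begin{equation*}
d(x^{k+m})\ge\ell+9\eta+\sigma\norm{r(u)}^2 .
\end{equation*}
The right side is the new value of $\ell$. By convexity of $f$ we also have $\Lag(u,x)\le\ell+20\eta$, and so $\Lag(u,x^{k+m})\le\ell+20\eta+\sigma\norm{r(u)}^2$. This proves \eqref{inv}. It also shows that $e(u,\cdot)\le20\eta$ at both ends of the block, hence throughout it. Finally, averaging \eqref{trial} gives
\begin{equation*}
\norm{r^{k-1}}^2-\norm{r(u)}^2\ge\frac{40\eta}{\sigma_j}-\frac{24\eta}{\sigma_{j-1}}
=\frac{(40-24\sqrt2)\eta}{\sigma_j}\ge\frac{3\eta}{\sigma},
\end{equation*}
which is \eqref{decrease}.
\qed
\end{proof}

The next lemma adapts the classical residual estimate for the proximal point method, see \cite{Gul:91}, to these blocks.

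\begin{lemma}\label{lem_energy}
For $1\le t\le K_1$,
\begin{equation}\label{energy}
t\big(f^*-d(x^t)\big)+\rho\sum_{l<t}\Big(l+\frac12\Big)\norm{r^l}^2\le\frac{\delta S}{2}+71\eta t .
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $1\le k\le t$,
\begin{equation}\label{ascent}
d(x^t)\ge d(x^k)+\rho\sum_{l=k}^{t-1}\norm{r^l}^2-51\eta .
\end{equation}
Suppose that the iterations $k,\dots,t-1$ lie in one block, with output $u$. Then
\begin{equation*}
d(x^t)\ge\Lag(u,x^t)-20\eta=\Lag(u,x^k)+\rho(t-k)\norm{r(u)}^2-20\eta ,
\end{equation*}
so \eqref{ascent} holds with loss $20\eta$. Over any number of consecutive complete regular blocks it holds with loss $11\eta$, by \eqref{inv} and the growth of $\ell$. A general range splits into at most two pieces of the first kind and one of the second. This proves \eqref{ascent}.

Next, Lemma \ref{lem_block} gives
\begin{equation*}
\langle r^l,x^{l+1}-x^*\rangle=\Lag(u^l,x^{l+1})-\Lag(u^l,x^*)\le d(x^{l+1})+20\eta-f^*.
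\end{equation*}
We insert this into the identity
\begin{equation*}
\norm{x^{l+1}-x^*}^2=\norm{x^l-x^*}^2+2\rho\langle r^l,x^{l+1}-x^*\rangle-\rho^2\norm{r^l}^2
\end{equation*}
and sum over $l<t$. The result is
\begin{equation*}
\sum_{k=1}^t\big(f^*-d(x^k)\big)+\frac\rho2\sum_{l<t}\norm{r^l}^2\le\frac{R^2}{2\rho}+20\eta t .
\end{equation*}
Bounding each $d(x^k)$ by \eqref{ascent} gives \eqref{energy}.
\qed
\end{proof}

\noindent\textit{Proof of the upper bound in Theorem \ref{th_classical}.}
By \eqref{suff} and Lemma \ref{lem_block}, the first $K_1$ outputs satisfy \eqref{run}. If $K>K_1$, then $K_1\ge S$, and \eqref{energy} gives $f^*-d(x^{K_1})\le\delta/2+71\eta=\delta-\eta$. The tail point $u$ has $e(u,x^K)\le\eta$, and so $\Lag(u,x^{K_1})\le\Lag(u,x^K)\le f^*+\eta$. Thus $e(u,\cdot)\le\delta$ at both ends of the tail. Hence BLOCK is an inner solver.

We now count the regular blocks. Suppose that one of them ends with iteration $t-1$. Then $t\le K_1\le2S$, and $\norm{r^l}$ is nonincreasing for $l<t$ by \eqref{decrease}. So \eqref{energy} gives
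\begin{equation}\label{residual}
\rho\norm{r^{t-1}}^2\le\frac{3\delta S}{t^2}.
\end{equation}
Let $n_m$ be the number of regular blocks of length $m$, where $m\le2S$ is a power of two. If $n_m\ge2$, apply \eqref{residual} at the end of the $\lceil n_m/2\rceil$th such block, where $t\ge n_mm/2$. Each later block of length $m$ lowers $\rho\norm{r}^2$ by at least $3\eta/m$, and no regular block raises it. Hence
\begin{equation*}
\left\lfloor\frac{n_m}{2}\right\rfloor\frac{3\eta}{m}\le\frac{12\,\delta S}{n_m^2m^2}.
\end{equation*}
It follows that $n_m=\Ord((S/m)^{1/3})$. This is also true when $n_m\le1$, because $m\le2S$. Trivially, $n_m\le K/m$.

Put $C_f=D\sqrt{L_f/\delta}$ and $C_G=DL_G\sqrt{\rho/\delta}$. In a regular block of length $m$, the trial penalties grow geometrically up to at most $2m\rho$. So the block costs $\Ord(C_f\log(2m)+C_G\sqrt m)$. Summing over the powers of two, we get
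\begin{align*}
\sum_mn_m\log(2m)&=\Ord\big(\min\{K,S^{1/3}\}\big),\\
\sum_mn_m\sqrt m&=\Ord\Big(\sum_m\min\{Km^{-1/2},S^{1/3}m^{1/6}\}\Big)=\Ord\big(\min\{K,(KS)^{1/4}\}\big).
\end{align*}
The last step uses that the two geometric sequences cross at the value $(KS)^{1/4}$. The initialization, the block of type (a) and the tail together cost $\Ord(C_f\log(2K_1)+C_G\sqrt K)$, which is also within the claimed bound. The same count applies to evaluations of $f$ and $\nabla f$ and to matrix-vector products.
\qed

\subsection{Overall complexity}

\begin{corollary}\label{cor_classical}
Let $R\ge1$, $\delta=\epsilon$ and $K=\lceil4R/(\rho\epsilon)\rceil$. For every run of the classical method, the mean $\bar u$ of $u^0,\dots,u^{K-1}$ is $\epsilon$-optimal. For fixed $\rho$ and $\Pcl$ and all sufficiently small $\epsilon$, the least worst-case cost of producing such a run is
\begin{equation*}
T(K,\epsilon)\asymp\frac{DL_GR^{3/4}}{\epsilon}+\frac{D\sqrt{L_f}\,R^{2/3}}{\rho^{1/3}\epsilon^{5/6}} .
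\end{equation*}
\end{corollary}

\begin{proof}
The first claim is standard, see e.g.\ \cite{NecPat:19,Xu:21}, and we recall the argument. From \eqref{run} and $d_\rho\le f^*$ we have
\begin{equation*}
f(u^k)+\frac{\norm{x^{k+1}}^2-\norm{x^k}^2}{2\rho}\le f^*+\epsilon .
\end{equation*}
We average over $k$ and use $x^K=\rho Kr(\bar u)$ and $\Lag(\bar u,x^*)\ge f^*$. This gives
\begin{equation*}
-R\norm{r(\bar u)}\le f(\bar u)-f^*\le\epsilon-\frac{2R}{\epsilon}\norm{r(\bar u)}^2 .
\end{equation*}
Since $R\ge1$, these inequalities exclude $\norm{r(\bar u)}>\epsilon$. For small $\epsilon$ we have $S^{1/3}\le K\le5S$, and the cost follows from Theorem \ref{th_classical}.
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Comparison with earlier complexity results}

The table lists orders in $\epsilon$ for a fixed penalty and fixed problem constants. The fourth column is the usual sum over separate solves. The last column is the worst-case cost with the best deterministic inner solver.

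\begin{center}
\begin{tabular}{l|c|c|c|c}
method & iterations & inner accuracy & separate solves & best solver\\ \hline
classical & $\epsilon^{-1}$ & $\epsilon^{3}$ & $\Ord(\epsilon^{-5/2})$ & $\Theta(\epsilon^{-5/2})$\\
classical & $\epsilon^{-1}$ & $\epsilon$ & $\Ord(\epsilon^{-3/2})$ & $\Theta(\epsilon^{-1})$\\
IFAL & $\epsilon^{-1/2}$ & $\epsilon/k$ & $\Ord(\epsilon^{-5/4})$ & $\Theta(\epsilon^{-5/4})$
\end{tabular}
\end{center}

The first row has the parameters with which \cite[Section 5]{PatNec:17} evaluates the method of Lan and Monteiro \cite{LanMon:16}. Theorem \ref{th_classical} shows that no reuse of work lowers this order either.

The order $\epsilon^{-1}$ is known for AL methods whose penalty depends on $\epsilon$ or grows along the iterations \cite{PatNec:17,NecPat:19,Xu:21}. Burns and Liang \cite{BurLia:26} obtain it without primal averaging, up to logarithms, for the static penalty $\rho=\epsilon^{-1}$. Sujanani, Ghadimi and Wolkowicz \cite{SujGha:26} obtain it without logarithms for approximate KKT points, with their own penalties and stopping tests. Linearized AL methods \cite{Xu:17} attain it with a constant penalty, but do not solve subproblems to a prescribed accuracy. These works design an outer method, whereas we determine the cost of executing a given one. In particular, Corollary \ref{cor_classical} does not give a better order for problem \eqref{problem} itself. It shows that the subproblems of the classical method can all be solved to accuracy $\epsilon$ at an average cost independent of $\epsilon$.

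The closest lower bound is that of Ouyang and Xu \cite{OuyXu:21}. It counts gradients and matrix-vector products and concerns problem \eqref{problem} itself, so it cannot exceed the order $\epsilon^{-1}$. Our bound \eqref{fivefour} exceeds this order because the subproblems of a fast method are, taken together, harder than the problem they are meant to solve. Devolder, Glineur and Nesterov \cite{DevGli:14} show that fast methods must accumulate the errors of a worst-case inexact oracle. That explains why fast methods ask for high inner accuracy, but it does not bound the work needed to supply that accuracy.

The proof of Theorem \ref{th_sum} uses the resisting oracle of Nemirovski and Yudin \cite{NemYud:83}. Chains that a proximal oracle reveals only link by link were used by Woodworth and Srebro \cite{WooSre:16}. What we add is a way to attach many chains to one set so that a projection serves only one of them, and so that the multipliers cannot make any of them easier.

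%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Concluding remarks}

With a constant penalty, the estimate $\Ord(\epsilon^{-5/4})$ for IFAL cannot be improved by any deterministic inner solver that meets the prescribed accuracies. For the classical method we found the cost of the whole sequence of subproblems up to absolute constants, and it has order $\epsilon^{-1}$ at inner accuracy $\epsilon$.

Our lower bounds use dimensions that grow as the accuracy tightens. They do not cover randomized solvers, regularized subproblems or relative stopping tests. We also leave open whether the plain warm start, which restarts an accelerated gradient method from the previous inner solution, attains the bound of Theorem \ref{th_classical}.

\end{document}
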